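# Fault Tolerant Convex Learning When Clients Remember Their Shared Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) with heterogeneous data, a faulty update is hard to tell from an unusual one. DiverseFL, proposed by Prakash et al., has each of $N$ clients give a secure enclave $s$ clean data points before training, and checks the client's later updates against them. The client draws these points itself, so it still knows them if it becomes faulty. We ask what this knowledge costs. Consider convex, $1$-Lipschitz, $L$-smooth losses on the unit ball, with $f$ faulty clients and no restriction on dimension or heterogeneity. We prove that the minimax excess loss is, up to logarithmic factors,

$$\min\left\{\frac1{\sqrt{Ns}},\ \frac fN\left(\frac1{\sqrt s}+\min\Big\{\frac1{(fs)^{1/4}},\Big(\frac L{fs}\Big)^{1/3}\Big\}\right)\right\}.$$

If clients forget which points they shared, the inner minimum disappears. Remembering can therefore lower the best possible exponent of $s$ from $1/2$ to $1/4$. For the upper bound we propose *CrossGuide*, which reweights each client's sample to fit its update and flags clients whose remaining errors are aligned. Checking pairs of clients suffices when $f\le\sqrt s$ or $L=O(1)$.

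## I. Introduction

Federated learning trains one model on data held by many clients, some of which may send arbitrary updates. Robust aggregation rules such as Krum [2] compare clients with one another. When data is non-IID, normal clients also disagree, and this causes an error floor that further training cannot remove. Without trusted data, the floor is now well understood [3]–[6].

One remedy is to give the server some trusted data [7]–[10]. Typically this is a single dataset, and the guarantees either assume that it has the clients' distribution or retain a heterogeneity term. DiverseFL [1] instead collects a small clean sample from *every* client, once, before any fault occurs. A secure enclave computes a guiding update from each sample and compares it with that client's update.

The accuracy that such samples make possible is not determined in [1]. Its convergence theorem has an error term proportional to the heterogeneity, however large the samples are. Moreover, its per-round factor is at least $\sqrt{1-x^2}+x>1$, where $x=\mu/(2L)$ and $\mu$ is the strong convexity parameter, so the stated bound does not contract.

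There is a natural guess for the answer. A sample of size $s$ estimates a gradient to within $1/\sqrt s$. Hence $f$ faulty clients out of $N$ should bias the average gradient by at most $f/(N\sqrt s)$, and an inexact gradient analysis, as in [11], should give an excess loss of that order. This reasoning treats the model as independent of the samples. In DiverseFL, however, a client chooses the points on which it will be tested, and then helps to steer the model. *Does it matter that the client remembers these points?*

In high dimension, a convex loss can be small on a sample and large on the distribution [12], [13]. Empirical risk minimization and gradient descent can overfit in this way [14], [15], and adaptively chosen gradient queries can be costly to answer [16]. These results do not settle our question. In ordinary convex learning, regularization or one-pass SGD avoids the problem, and the enclave may use any algorithm. We show that a faulty client with memory forces a slower rate on all algorithms, and we find that rate.

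**Our contributions:**

- *Minimax rate:* We determine the optimal excess loss for all $N,f,s,L$, up to logarithmic factors. With one faulty client and $N\ge\sqrt s$, it is $s^{-1/3}/N$ for $L=1$ and $s^{-1/4}/N$ for large $L$. Choosing the sample carefully does not avoid these lower bounds.

- *Cross-client fault mitigation:* We propose CrossGuide, which computes the same sample gradients as DiverseFL. It needs no honest majority and no bound on heterogeneity. The better of CrossGuide and training on the pooled samples attains the minimax rate.

- *The benefit of forgetting:* If each client erases the record of which points it drew, the guessed rate $f/(N\sqrt s)$ is attainable up to a logarithmic factor. The client may keep its whole dataset.

## II. Problem Setup

We first describe the learning problem and then the two fault models that we compare.

### A. Federated Learning with Shared Samples

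Client $j\in[N]$ has a data distribution $\mathcal D_j$ and a local loss $F_j(\theta)=\mathbb E_{\zeta\sim\mathcal D_j}l(\theta;\zeta)$. As in [1], the objective includes all clients:

$$F(\theta)=\frac1N\sum_{j=1}^NF_j(\theta),\qquad \theta^*\in\arg\min_{\theta\in\Theta}F(\theta).$$

Here $\Theta$ is the Euclidean unit ball of $\mathbb R^d$, and $\Pi$ denotes projection onto it.

*Assumption 1.* For every $\zeta$, the function $l(\cdot;\zeta)$ is convex on $\mathbb R^d$, and its gradient is $L$-Lipschitz and has norm at most $1$.

Before training, the enclave receives $s\ge2$ independent points $\zeta_{j,1},\dots,\zeta_{j,s}\sim\mathcal D_j$ from each client $j$. Let $\widehat F_j$ be the average loss on these points. In round $t$ the enclave broadcasts a model $\theta_t$, and each client returns a vector $z_j$. A normal client returns $\nabla F_j(\theta_t)$. If $\mathcal D_j$ is uniform on the local dataset, this is the full-batch gradient.

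Our lower bounds hold even if normal clients disclose $\mathcal D_j$ entirely. They therefore also cover mini-batches and multiple local steps.

### B. Fault Model

An unknown set of at most $f$ clients, $1\le f\le N$, is faulty. This set is fixed independently of the samples, and all shared samples are clean. Faulty clients may collude and send arbitrary vectors. They know the algorithm, all distributions and all broadcast models. We consider two cases.

- *Remembered samples:* The faulty clients also know their own shared samples.
- *Forgotten samples:* They are given none of the shared samples.

In both cases, they can learn about the other samples only through the course of training.

Let $\mathcal R_{\rm rem}$ and $\mathcal R_{\rm for}$ be the respective minimax values of $\mathbb E[F(\hat\theta)-F(\theta^*)]$, where $\hat\theta\in\Theta$ is the output. The algorithm knows $l,N,f,s,L$ and may use any number of rounds. The worst case is over dimensions, losses, distributions and faults. We write

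$$\psi(n)=\min\{n^{-1/4},(L/n)^{1/3}\}.$$

The symbols $c,C$ denote positive absolute constants that may change from line to line.

## III. The Proposed CrossGuide Algorithm

We describe the algorithm and then explain the role of its tests.

### A. Description of CrossGuide

CrossGuide takes an integer $1\le h\le\min\{f,s\}$, which limits the size of the groups it compares. For a sufficiently large absolute constant $C_0$, set

$$\Lambda=C_0\ln(2Ns),\qquad \rho=2\sqrt{\Lambda/s},\qquad \tau=\Lambda/s,$$

$$n_h=s\min\{f,\sqrt{hs}\},\qquad \varepsilon=s^{-1/2}+\psi(n_h).$$

It runs for $R=N^2s$ rounds with step size $\eta=T/R$, where $T=1/(f\varepsilon)$.

**Step 1: Sample sharing.** The enclave collects the samples and sets $\theta_1=0$. No client is flagged initially, and flags are permanent. Steps 2–5 are repeated in each round $t$.

**Step 2: Client updates.** The enclave broadcasts $\theta_t$ and projects each reply onto the unit ball. This leaves normal replies unchanged, and we may assume $\|z_j\|\le1$.

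**Step 3: Guide computation.** The enclave computes $g_{j,i}=\nabla l(\theta_t;\zeta_{j,i})$ and the guide $\tilde g_j=\frac1s\sum_i g_{j,i}$. For each unflagged client $j$, it also makes one pass over the sample, starting from $W_0=0$:

$$v_i=g_{j,i}-z_j,\qquad w_i=1-\frac{\langle W_{i-1},v_i\rangle}{\Lambda},\qquad W_i=W_{i-1}+w_iv_i. \tag{1}$$

**Step 4: Fault identification.** Client $j$ is flagged unless both of the following hold.

- *Condition 1:* $\|z_j-\tilde g_j\|\le\rho$.
- *Condition 2:* $\frac12\le w_i\le\frac32$ for all $i\in[s]$.

For each remaining client, define the *residual*

$$p_j=\frac{W_s}{\sum_i w_i}=\frac{\sum_i w_ig_{j,i}}{\sum_i w_i}-z_j. \tag{2}$$

For a set $I$ of clients, write $p_I=\sum_{j\in I}p_j$. A *conflict* is a pair of disjoint sets $I,J$ of unflagged clients with $1\le|I|=|J|\le h$ and

$$\langle p_j,p_I\rangle>\tau\|p_I\|\quad\text{for every }j\in J.$$

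While a conflict exists, the enclave takes the first one in a fixed order and flags all of $I\cup J$.

**Step 5: Aggregation and global update.** Flagged clients are represented by their guides:

$$Z_t=\sum_{j\text{ unflagged}}z_j+\sum_{j\text{ flagged}}\tilde g_j,\qquad \theta_{t+1}=\Pi(\theta_t-\eta Z_t).$$

The output is $\bar\theta=\frac1R\sum_{t=1}^R\theta_t$.

*Remark 1.* Each round uses $Ns$ sample gradients, as does DiverseFL with one local step. For $h=1$, the additional work is $O(Nsd+N^2d)$ arithmetic operations. For general $h$, finding conflicts takes $N^{O(h)}d$ operations.

### B. Effectiveness of Cross-Client Fault Mitigation

We outline the argument for large $L$, ignoring logarithms. Condition 1 lets the faulty clients add an error of norm $f/\sqrt s$ to $Z_t$. Over the whole run, this can move the model by $Tf/\sqrt s$ in a direction where their true losses increase but their sample losses do not.

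The other tests split this error into a reweighting of clean points and a sum of residuals. The reweighting has limited power to overfit, because its effect on the model can be approximated using few points. A normal client's residual has norm at most about $1/\sqrt s$, but its component in any fixed direction is at most about $1/s$. The enclave can therefore require residuals to be nearly orthogonal. For $f\le\sqrt{hs}$, any $f$ of them then sum to about $\sqrt{f/s}$ at most. Balancing the optimization error $1/T$ against the overfitting error $fT\sqrt{f/s}$ gives $f(fs)^{-1/4}$ for the sum of the losses.

Recursion (1) is a least-mean-squares update, used in the spirit of the self-balancing walk of Alweiss, Liu and Sawhney [18]. Similarity between clients was used as evidence of collusion by Fung et al. [19].

## IV. Performance Guarantees

We first bound the error of CrossGuide and then give the two minimax rates. The proofs are in the Appendix.

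**Theorem 1.** With remembered samples, CrossGuide satisfies

$$\mathbb E[F(\bar\theta)-F(\theta^*)]\le C\ln^3(2Ns)\,\frac fN\left(\frac1{\sqrt s}+\psi(n_h)\right).$$

**Theorem 2.** Let $Q=\min\left\{\frac1{\sqrt{Ns}},\frac fN\left(\frac1{\sqrt s}+\psi(fs)\right)\right\}$. Then

$$cQ\le\mathcal R_{\rm rem}\le C\ln^3(2Ns)\,Q.$$

The lower bound holds in dimension $O((fs)^{3/2})$.

**Theorem 3.** Let $Q'=\min\left\{\frac1{\sqrt{Ns}},\frac f{N\sqrt s}\right\}$. Then

$$cQ'\le\mathcal R_{\rm for}\le C\sqrt{\ln(2Ns)}\,Q'.$$

Table I compares the rates for a single faulty client. Its first row is elementary: one clipped reply changes the average gradient by at most $2/N$, and linear losses show that this order is unavoidable.

*Table I. Optimal excess loss for $f=1$ and $N\ge\sqrt s$, up to logarithmic factors.*

| Information used by the enclave | $L=1$ | $L\ge s^{1/4}$ |
|---|---|---|
| Updates only | $1/N$ | $1/N$ |
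| Samples only | $1/\sqrt{Ns}$ | $1/\sqrt{Ns}$ |
| Updates and remembered samples | $1/(Ns^{1/3})$ | $1/(Ns^{1/4})$ |
| Updates and forgotten samples | $1/(Ns^{1/2})$ | $1/(Ns^{1/2})$ |

*Remark 2.* Pairwise checks ($h=1$) attain the second term of $Q$ whenever $f\le\sqrt s$, because then $n_1=fs$. If $f>\sqrt s$, then $\psi(n_1)\le L^{1/3}s^{-1/2}$. So for $L=O(1)$ they attain it for every $f$.

*Remark 3.* Suppose $f=1$, $s\ge N^2$ and $L\ge s^{1/4}$. Then $Q=1/\sqrt{Ns}$, which training on the pooled samples achieves up to a constant. In the worst case, one faulty client with memory thus removes the benefit of all other clients' updates. With forgotten samples, those updates reduce the error by a factor of about $\sqrt N$.

## V. Conclusion

We determined, up to logarithmic factors, how accurately a convex model can be learned when every client shares a clean sample before training. The answer depends polynomially on whether faulty clients remember their samples. This supports a small change to DiverseFL: clients should erase the indices and the random seed of their draw once the sample has been sent.

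Our upper bounds assume exact local gradients and count every client that is ever faulty. We have not optimized the number of rounds or the logarithmic factors. It remains open whether the optimal rate can be attained in polynomial time when both $f\gg\sqrt s$ and $L\gg1$.

## Appendix A: Convergence Analysis

We use two standard facts. First, let $\bar g$ be the average of $m$ IID vectors in the unit ball. Then $\|\bar g-\mathbb E\bar g\|$ has mean at most $1/\sqrt m$ and bounded differences $2/m$. McDiarmid's inequality gives

$$\mathbb P\big(\|\bar g-\mathbb E\bar g\|>2\sqrt{\Lambda/m}\big)\le e^{-\Lambda/2}. \tag{3}$$

Second, expanding $\|\theta_t-\eta Z_t-\theta^*\|^2$ and summing over $t$ gives

$$\frac1R\sum_{t=1}^R\langle Z_t,\theta_t-\theta^*\rangle\le\frac1{2T}+\frac\eta{2R}\sum_{t=1}^R\|Z_t\|^2. \tag{4}$$

The proof of Theorem 1 needs five lemmas. The first two concern the residuals.

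**Lemma 1.** (a) If Condition 2 holds, then $\|p_j\|\le\rho$.

(b) Fix a model $\theta$ and a vector $u$, and let $z_j=\nabla F_j(\theta)$. Except with probability $\delta_0=4se^{-\Lambda/64}$ over the sample of client $j$, Conditions 1 and 2 hold and $\langle p_j,u\rangle\le\tau\|u\|$.

*Proof.* (a) Put $a=\langle W_{i-1},v_i\rangle$. Since $\|v_i\|\le2$,

$$\|W_i\|^2-\|W_{i-1}\|^2=2a(1-a/\Lambda)+w_i^2\|v_i\|^2\le\Lambda/2+9\le\Lambda.$$

Hence $\|p_j\|\le\sqrt{s\Lambda}/(s/2)=\rho$.

(b) We may assume $\|u\|=1$. The $v_i$ are independent and have mean zero. Fix $m\le s$, set $u_m=u$, and define backwards

$$X_i=\langle u_i,v_i\rangle,\qquad u_{i-1}=u_i-X_iv_i/\Lambda.$$

By (1), $\langle u_i,W_i\rangle=\langle u_{i-1},W_{i-1}\rangle+X_i$, so $\langle u,W_m\rangle=\sum_{i\le m}X_i$. Also $\|u_{i-1}\|^2\le\|u_i\|^2-X_i^2/\Lambda$. Therefore $|X_i|\le2$ and $\sum_iX_i^2\le\Lambda$.

The vector $u_i$ depends only on $v_{i+1},\dots,v_m$, so $X_i$ has mean zero given these vectors. Using $e^{x-x^2}\le1+x$ for $|x|\le1/2$, and integrating over $v_1,v_2,\dots$ in turn,

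$$\mathbb E\exp\Big(\frac18\sum_iX_i-\frac1{64}\sum_iX_i^2\Big)\le\mathbb E\prod_i\Big(1+\frac{X_i}8\Big)=1.$$

Markov's inequality gives

$$\mathbb P\big(\langle u,W_m\rangle>\Lambda/4\big)\le e^{-\Lambda/64}. \tag{5}$$

Since $v_{m+1}$ is independent of $W_m$, we may apply (5) in the directions $\pm v_{m+1}$. Thus Condition 2 fails with probability at most $2se^{-\Lambda/64}$. When it holds, $\langle u,W_s\rangle\le\Lambda/4$ implies $\langle u,p_j\rangle\le\tau$. Combining this with (5) for $m=s$ and with (3) for Condition 1 completes the proof. ∎

**Lemma 2.** After Step 4 of any round, every set $S$ of at most $5f$ unflagged clients satisfies

$$\|p_S\|\le\Delta:=11\Lambda f/\sqrt{n_h}.$$

*Proof.* First take a nonempty set $S_0\subseteq S$ of size at most $h$. We build a subset $I$ of $S_0$, starting from $I=\emptyset$. As long as $|I|\le|S_0\setminus I|$, some $j\in S_0\setminus I$ has $\langle p_j,p_I\rangle\le\tau\|p_I\|$. This is trivial for empty $I$, and otherwise holds because there is no conflict. Adding such a $j$ gives

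$$\|p_{I\cup\{j\}}\|^2\le(\|p_I\|+\tau)^2+\rho^2.$$

By induction, $\|p_I\|\le\rho\sqrt{|I|}+\tau|I|$. The process ends with $|I|>|S_0|/2$. Repeating it on the remainder, and using $h\le s$, we get

$$\|p_{S_0}\|\le\rho\sqrt h\sum_{i\ge0}2^{-i/2}+\tau h\le a:=2\Lambda\sqrt{h/s}.$$

Now partition $S$ into at most $6f/h$ blocks of size at most $h$. For a block $I$, let $J$ be the set of $j\in S\setminus I$ with $\langle p_j,p_I\rangle>\tau\|p_I\|$. There is no conflict, so $|J|<|I|$ and hence $\|p_J\|\le a$. It follows that $\langle p_S,p_I\rangle\le2a^2+5f\tau a$. Summing over the blocks,

$$\|p_S\|^2\le\Lambda^2\left(\frac{48f}s+\frac{60f^2}{s\sqrt{hs}}\right)\le\frac{108\Lambda^2f^2}{n_h}.\qquad∎$$

Lemma 1 concerns a fixed model, while the actual models depend on earlier test outcomes. We handle this dependence by a description length argument of the kind used in [17].

**Lemma 3.** With probability at least $1-(Ns)^{-2}$, at most $4f$ clients are ever flagged.

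*Proof.* Fix the samples and the internal randomness of the faulty clients. The *record* of a run is the ordered list $(t_a,I_a,J_a)$ of its flagging events. Here $t_a$ is the round, and $(I_a,J_a)$ is either a conflict or $(\emptyset,\{j\})$ for a client that fails Condition 1 or 2. All these sets are disjoint. If $b=\sum_a|J_a|$, then at most $2b$ clients are flagged.

There are at most $(4RN^2)^b$ records with a given $b$. To encode one, list the members of $J_1,J_2,\dots$, each with its round, a partner in $I_a$ or a blank, and a bit marking the start of a new event.

Fix a candidate record. Consider the *forced run*, which flags clients as this record prescribes, regardless of the tests. In it, set $p_j=0$ whenever Condition 2 fails. If the true run has this record, the two runs coincide.

In the forced run, a normal client's sample affects the models only after that client is flagged. Hence $\theta_{t_a}$ and $p_{I_a}$ are determined by the samples of $I_1,J_1,\dots,I_{a-1},J_{a-1},I_a$. Given these, the samples of the normal clients in $J_a$ are independent and have their original laws. For the true run to have this record, each of them must fall in the exceptional event of Lemma 1(b), with $\theta=\theta_{t_a}$ and $u=p_{I_a}$.

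Revealing the samples in this order shows that a record with $b>2f$ has probability at most $\delta_0^{b-f}\le\delta_0^{b/2}$. Finally, $\sum_{b\ge1}(4RN^2\sqrt{\delta_0})^b\le(Ns)^{-2}$ when $C_0$ is large enough. ∎

Put $k=5f$. Call a set $U$ of at most $k$ clients a *cover* of a run if it contains every faulty client and every client that is ever flagged. By Lemma 3, a cover exists with probability at least $1-(Ns)^{-2}$.

We next show that the output is close to a point that depends on few sample points. The proof applies Maurey's sampling argument [20] along the trajectory. Let $r_0=18T\Delta$, and for $r\ge r_0$ let $m_r=(6kT/r)^2$. Since $\Delta\ge11\Lambda\sqrt{f/s}$,

$$m_r\le R\qquad\text{and}\qquad \Lambda m_r/s\le f\,r_0^2/r^2. \tag{6}$$

A *script* consists of a set $U$ of at most $k$ clients and a set of triples $(t,j,i)\in[R]\times U\times[s]$ with distinct $t$. At scale $r$, it defines a sequence by $y_1=0$ and

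$$y_{t+1}=\Pi\Big(y_t-\eta\sum_{j\notin U}\nabla F_j(y_t)-\eta\xi_t\Big).$$

Here $\xi_t=\frac{kR}{m_r}\nabla l(y_t;\zeta_{j,i})$ if $(t,j,i)$ is in the script, and $\xi_t=0$ if there is no such triple. The average $\bar y=\frac1R\sum_{t\le R}y_t$ depends on the samples only through the points named in the script.

**Lemma 4.** If $U$ is a cover of a run and $r\ge r_0$, then some script with set $U$ and at most $3m_r$ triples satisfies $\|\bar y-\bar\theta\|\le r$.

*Proof.* Fix the run. By (2) and Lemma 2, we have $Z_t=G_t(\theta_t)+e_t$, where $\|e_t\|\le\Delta$ and

$$G_t(y)=\sum_{j\notin U}\nabla F_j(y)+\sum_{j\in U}\sum_{i=1}^s\omega^t_{j,i}\nabla l(y;\zeta_{j,i}).$$

Each $\omega_j^t$ is a probability vector. It is uniform if $j$ is flagged and is given by (2) otherwise. Thus $G_t$ is the gradient of a convex function, and $\|G_t(y)\|,\|Z_t\|\le N$.

Draw a script at random. Independently in each round $t$, choose at most one triple, giving $(t,j,i)$ probability $m_r\omega^t_{j,i}/(kR)$. By (6), these probabilities sum to at most $1$. The expected number of triples is at most $m_r$.

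Given $y_t$, the direction used by the script has mean $G_t(y_t)$ and variance at most $k^2R/m_r$. Convexity gives $\langle G_t(\theta_t)-G_t(y_t),\theta_t-y_t\rangle\ge0$, so

$$\mathbb E\|\theta_{t+1}-y_{t+1}\|^2\le\mathbb E\|\theta_t-y_t\|^2+2\eta\Delta\,\mathbb E\|\theta_t-y_t\|+\eta^2\Big(4N^2+\frac{k^2R}{m_r}\Big).$$

Let $x=\max_{t\le R}(\mathbb E\|\theta_t-y_t\|^2)^{1/2}$. Summing gives $x^2\le2T\Delta x+T^2(4/s+k^2/m_r)$. Therefore

$$x\le2T\Delta+\frac{2T}{\sqrt s}+\frac{Tk}{\sqrt{m_r}}\le3T\Delta+\frac r6\le\frac r3.$$

By Markov's inequality, $\|\bar y-\bar\theta\|>r$ has probability at most $1/3$. The same holds for the event that there are more than $3m_r$ triples. Some script avoids both events. ∎

As in [22], we subtract the linear part of the loss at the optimum:

$$B(\theta;\zeta)=l(\theta;\zeta)-l(\theta^*;\zeta)-\langle\nabla l(\theta^*;\zeta),\theta-\theta^*\rangle\ge0.$$

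Let $B_j$ and $\widehat B_j$ be its averages over $\mathcal D_j$ and over the sample of client $j$. The next lemma combines sample compression [21] with the self-bounding property of smooth losses [23].

**Lemma 5.** With probability at least $1-(Ns)^{-2}$ over the samples, every run and every cover $U$ of it satisfy

$$\sum_{j\in U}B_j(\bar\theta)\le144\sum_{j\in U}\widehat B_j(\bar\theta)+C\Lambda f\left(\frac1s+\min\{r_0,Lr_0^2\}\right).$$

*Proof.* The function $B(\cdot;\zeta)$ is $2$-Lipschitz. It is also nonnegative and $L$-smooth on $\mathbb R^d$, so $\|\nabla B\|^2\le2LB$. The smoothness inequality then gives $B(y)\le(\sqrt{B(x)}+\sqrt{L/2}\,\|y-x\|)^2$. Hence $\phi=B^{1/\nu}$ is $\kappa$-Lipschitz for both $(\nu,\kappa)=(1,2)$ and $(\nu,\kappa)=(2,\sqrt{L/2})$. On $\Theta$ we have $\phi\le2\kappa$ and $B\le4$.

Consider the scales $r\in\{r_0,2r_0,4r_0,\dots\}$ with $r\le2$. There are at most $\Lambda$ of them, because $r_0=198\Lambda/(\varepsilon\sqrt{n_h})\ge1/s$.

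Fix $\nu$, a scale $r$ and a script with $b$ triples. Condition on the points it names. This fixes $\bar y$ and the set $\mathcal E=\{\zeta:\phi(\bar y;\zeta)>2\kappa r\}$. Let $Y$ count the other sample points of clients in $U$ that lie in $\mathcal E$. Then $Y$ is a sum of independent indicators, with mean $\mu_Y\ge s\sum_{j\in U}\mathcal D_j(\mathcal E)-b$. The Chernoff bound $\mathbb P(Y<\mu_Y/2)\le e^{-\mu_Y/8}$ shows that

$$\mu_Y\le2Y+8\Lambda(k+b) \tag{7}$$

except with probability $e^{-\Lambda(k+b)}$. There are at most $(N+1)^k(RNs)^b$ scripts with $b$ triples. So, for large $C_0$, (7) holds for all scripts, all scales and both values of $\nu$ with probability at least $1-(Ns)^{-2}$.

On this event, take a run with cover $U$ and define

$$P(a)=\sum_{j\in U}\mathcal D_j\{\zeta:\phi(\bar\theta;\zeta)>a\}.$$

Define $\widehat P(a)$ in the same way using the empirical distributions. For the script from Lemma 4, $|\phi(\bar y;\zeta)-\phi(\bar\theta;\zeta)|\le\kappa r$ for every $\zeta$. Thus (6) and (7) give

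$$P(3\kappa r)\le2\widehat P(\kappa r)+Cf\left(\frac\Lambda s+\frac{r_0^2}{r^2}\right). \tag{8}$$

In the following sums, $r$ ranges over the scales with $(3\kappa r)^\nu\le4$. Pointwise on $\Theta$,

$$\phi^\nu\le(3\kappa r_0)^\nu+\sum_r(6\kappa r)^\nu\mathbf 1\{\phi>3\kappa r\},\qquad \sum_r(\kappa r)^\nu\mathbf 1\{\phi>\kappa r\}\le2\phi^\nu.$$

Integrate the first inequality, apply (8), and use the second for the terms involving $\widehat P$. Since $\sum_r(6\kappa r)^\nu\le32$ and $(\kappa r)^\nu r_0^2/r^2\le(\kappa r_0)^\nu$, we obtain

$$\sum_{j\in U}B_j(\bar\theta)\le144\sum_{j\in U}\widehat B_j(\bar\theta)+C\Lambda f\left(\frac1s+(\kappa r_0)^\nu\right).$$

Taking the better value of $\nu$ completes the proof. ∎

**Proof of Theorem 1.** Suppose that the events of Lemmas 3 and 5 hold, and that $\|\nabla\widehat F_j(\theta^*)-\nabla F_j(\theta^*)\|\le\rho$ for all $j$. By (3), the total failure probability is at most $3(Ns)^{-2}$. The excess loss never exceeds $2$, so failure contributes at most $6f\varepsilon/N$ to its expectation.

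Let $U$ be a cover and put $\Phi=\sum_{j\notin U}F_j+\sum_{j\in U}\widehat F_j$. Condition 1 gives $\|Z_t-\nabla\Phi(\theta_t)\|\le k\rho$ in every round. By (4) and convexity,

$$\Phi(\bar\theta)-\Phi(\theta^*)\le\frac1{2T}+\frac T{2s}+2k\rho\le f\varepsilon+2k\rho. \tag{9}$$

Define

$$X=N\langle\nabla F(\theta^*),\bar\theta-\theta^*\rangle+\sum_{j\notin U}B_j(\bar\theta).$$

Optimality of $\theta^*$ gives $X\ge0$. The left side of (9) is at least $X+\sum_{j\in U}\widehat B_j(\bar\theta)-2k\rho$. Hence $X+\sum_{j\in U}\widehat B_j(\bar\theta)\le f\varepsilon+4k\rho$. By Lemma 5,

$$N\big(F(\bar\theta)-F(\theta^*)\big)=X+\sum_{j\in U}B_j(\bar\theta)\le144(f\varepsilon+4k\rho)+C\Lambda f\left(\frac1s+\min\{r_0,Lr_0^2\}\right).$$

Since $\varepsilon\ge\psi(n_h)$, at least one of $1/(\varepsilon\sqrt{n_h})$ and $L/(\varepsilon^2n_h)$ is at most $\varepsilon$. So $\min\{r_0,Lr_0^2\}\le C\Lambda^2\varepsilon$, and the right side is at most $C\Lambda^3f\varepsilon$. ∎

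**Proof of the upper bound in Theorem 2.** If $f\le s$, take $h=\lceil f^2/s\rceil$, which gives $n_h=fs$. If $f>s$, take $h=s$, which gives $\psi(n_h)\le s^{-1/2}$. In both cases Theorem 1 yields the second term of $Q$.

For the first term, we use the stability argument of [12]. Ignore the clients and minimize $\frac1N\sum_j\widehat F_j(\theta)+\frac\lambda2\|\theta\|^2$ over $\Theta$. Replacing one sample point moves the minimizer by at most $2/(\lambda Ns)$. Exchanging each point with an independent copy from the same client bounds the expected generalization gap by the same quantity. The expected excess loss is therefore at most $\lambda/2+2/(\lambda Ns)$, which equals $2/\sqrt{Ns}$ for $\lambda=2/\sqrt{Ns}$. ∎

## Appendix B: Lower Bounds

The first bound holds in both fault models. It is a standard sparse mixture argument, and the transition at $f=\sqrt N$ is familiar from [24].

**Lemma 6.** $\mathcal R_{\rm rem}\ge\mathcal R_{\rm for}\ge cQ'$.

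*Proof.* The first inequality is immediate. For the second, let $d=1$ and $l(\theta;\zeta)=\zeta\theta$ with $\zeta\in\{\pm1\}$. Put $b=\min\{f,\lfloor\sqrt N\rfloor\}$ and $\delta=1/(2\sqrt s)$.

Form $b$ disjoint groups of $b$ clients, and make one uniformly random client in each group faulty. The faulty clients' data has mean $\sigma\delta$, for a common sign $\sigma$. All other data has mean zero. Every client behaves as if its mean were zero, so only the samples carry information about $\sigma$.

Let $P_\sigma$ be the law of the samples, and let $P_0$ be the uniform law. Then

$$1+\chi^2(P_\sigma\|P_0)=\left(1+\frac{(1+\delta^2)^s-1}b\right)^b\le\exp(e^{1/4}-1)<1.36.$$

Each $P_\sigma$ is thus within total variation distance $0.3$ of $P_0$. The excess loss is $b\delta(1+\sigma\hat\theta)/N$. Its expectation, averaged over $\sigma$, is at least $0.4\,b\delta/N\ge cQ'$. ∎

The second bound uses the clients' memory. Its losses contain a smoothed form of Feldman's construction [13]. Several groups of clients each report a small gain in a direction that the samples do not identify. An enclave that ignores these reports loses all the gains. An enclave that follows them pays a large penalty if one group invented its direction after seeing its samples.

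**Lemma 7.** Let $n=fs$. For every integer $1\le K\le N/f$, in dimension $512nK$,

$$\mathcal R_{\rm rem}\ge c\,\frac fN\min\left\{\sqrt{\frac Kn},\ \frac1{\sqrt K},\ \frac LK\right\}.$$

*Proof.* Put $d_0=512n$, $\delta=1/(16\sqrt n)$ and $a=1/\sqrt K$. By Hoeffding's inequality and greedy selection, there is a set $V\subseteq\{\pm d_0^{-1/2}\}^{d_0}$ with $\ln|V|\ge d_0/8$ whose distinct elements have inner product at most $1/2$.

*The losses.* Write $\theta=(\theta^{[1]},\dots,\theta^{[K]})$ with blocks in $\mathbb R^{d_0}$. For $A\subseteq V$, let

$$\mathcal C_A=\{x:\langle u,x\rangle\le a/2\text{ for all }u\in A\}.$$

Let $H(r)=Lr^2/2$ for $0\le r\le1/L$, and $H(r)=r-1/(2L)$ for $r>1/L$. A data point is a triple $(k,\sigma,A)$ with $k\in[K]$, $\sigma\in\{\pm d_0^{-1/2}\}^{d_0}$ and $A\subseteq V$. Its loss is

$$l(\theta;k,\sigma,A)=-\frac12\langle\sigma,\theta^{[k]}\rangle+\frac12H\big(\operatorname{dist}(\theta^{[k]},\mathcal C_A)\big).$$

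The function $H(\operatorname{dist}(\cdot,\mathcal C_A))$ is a Moreau envelope of the distance to a convex set. It is convex, $1$-Lipschitz and $L$-smooth, so Assumption 1 holds.

*The distributions.* For $v\in V$, define $P_v$ as follows. The vector $\sigma$ has independent coordinates and mean $\delta v$. Independently, $A$ is a uniformly random subset of $V\setminus\{v\}$.

Form $K$ groups of $f$ clients. Clients in group $k$ have data $(k,\sigma,A)$ with $(\sigma,A)\sim P_{v_k}$, and any remaining clients have zero loss. Then

$$NF(\theta)=\frac f2\sum_{k=1}^K\Big(-\delta\langle v_k,\theta^{[k]}\rangle+\mathbb E_{P_{v_k}}H\big(\operatorname{dist}(\theta^{[k]},\mathcal C_A)\big)\Big). \tag{10}$$

The point $(av_1,\dots,av_K)$ minimizes the linear part over $\Theta$ and makes every penalty zero. Hence the excess loss is the excess of the linear part plus the penalties, and both are nonnegative.

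*The coupling.* Draw the $v_k$ independently and uniformly from $V$. Let $S_k$ be the $n$ sample points of group $k$. Draw $v_k'$ from the posterior of $v_k$ given $S_k$, using fresh randomness. Consider $K+1$ scenarios.

- In scenario $0$, the true parameters are $v_1,\dots,v_K$ and no client is faulty.
- In scenario $k\ge1$, the true parameter of group $k$ is $v_k'$. That group is faulty and behaves as normal clients with parameter $v_k$ would. The other groups are unchanged.

Scenario $k$ is allowed by the fault model because $(v_k,v_k',S_k)$ and $(v_k',v_k,S_k)$ have the same law. Thus $S_k$ is a clean sample from $P_{v_k'}$, and the group can generate $v_k$ from the points it remembers. The enclave sees the same thing in every scenario, so we may take its output $\hat\theta$ to be the same.

Relative to the uniform law on pairs $(\sigma,A)$, each $P_v$ has Kullback–Leibler divergence at most $d_0\delta^2+\ln2$. The mutual information therefore satisfies $I(v_k;S_k)\le n(d_0\delta^2+\ln2)$. Fano's inequality gives

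$$\mathbb P(v_k'=v_k)\le\frac{I(v_k;S_k)+\ln2}{\ln|V|}\le8n\delta^2+\frac{8(n+1)\ln2}{d_0}\le\frac1{16}. \tag{11}$$

*The two cases.* Put $x_k=\langle v_k,\hat\theta^{[k]}\rangle$, so that $\sum_kx_k^2\le1$. If $\mathbb E\sum_kx_k\le\frac78\sqrt K$, then by (10) the expected excess loss in scenario $0$ is at least $f\delta\sqrt K/(16N)$.

Otherwise, let $Y_k=(x_k-a/2)\mathbf 1\{v_k'\ne v_k\}$. By Cauchy–Schwarz and (11), $\mathbb E\sum_k|x_k|\mathbf 1\{v_k'=v_k\}\le\sqrt K/4$. Therefore

$$\frac1K\sum_k\mathbb EY_k\ge\left(\frac78-\frac14-\frac12\right)a=\frac a8.$$

If $v_k'\ne v_k$, a set $A$ drawn from $P_{v_k'}$ contains $v_k$ with probability $1/2$. For such a set, $\operatorname{dist}(\hat\theta^{[k]},\mathcal C_A)\ge x_k-a/2$. So the excess loss in scenario $k$ is at least $\frac f{4N}H(\max\{Y_k,0\})$.

By Jensen's inequality, some scenario $k\ge1$ has expected excess loss at least $\frac f{4N}H(a/8)$. Since $H(r)\ge\frac12\min\{r,Lr^2\}$, the lemma follows. ∎

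**Proof of the lower bound in Theorem 2.** Let $n=fs$ and $K^*=n\psi(n)^2\le\sqrt n$. If $K^*<1$, then $\psi(n)<s^{-1/2}$ and Lemma 6 suffices.

Otherwise, take $K=\lfloor\min\{K^*,N/f\}\rfloor$. The definition of $\psi$ gives $1/\sqrt K\ge\psi(n)$ and $L/K\ge\psi(n)$, while $\sqrt{K/n}\le\psi(n)$. Lemma 7 therefore yields

$$\mathcal R_{\rm rem}\ge c\min\left\{\frac fN\psi(fs),\ \frac1{\sqrt{Ns}}\right\}. \tag{12}$$

Together with Lemma 6, this gives $\mathcal R_{\rm rem}\ge cQ$. The dimension is at most $512n^{3/2}$. ∎

*Remark 4.* In [1], the sample is stratified by label. No selection rule avoids (12) when $L\ge(fs)^{-1/2}$, which ensures $K^*\ge1$. Suppose each client draws $M$ IID points and shares $s$ of them, chosen by any rule. Given $v_k$, the law of $S_k$ is at most $M^n$ times the product law. Bounding Kullback–Leibler divergence by $\ln(1+\chi^2)$ gives

$$I(v_k;S_k)\le n(d_0\delta^2+\ln2+2\ln M).$$

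With $d_0=\lceil512n(1+2\ln M)\rceil$, the probability in (11) is still at most $1/16$. The rest of the proof is unchanged.

## Appendix C: Forgotten Samples

**Proof of Theorem 3.** Lemma 6 gives the lower bound, and the pooled estimator of Appendix A achieves $2/\sqrt{Ns}$. It remains to achieve $Cf\sqrt{\Lambda/s}/N$.

Let $b=\lfloor s/2\rfloor$, $\rho'=2\sqrt{\Lambda/b}$ and $q=b/(2R)$. Use the first $b$ points of each sample for testing and the next $b$ as a reserve. Run projected gradient descent with $R=N^2s$, $T=\sqrt s/f$ and $\eta=T/R$, and output the average iterate. Form $Z_t$ as follows.

1. Flag an unflagged client if its reply differs by more than $\rho'$ from the average gradient on its test points. Clients that remain unflagged contribute their replies.
2. Toss a coin with heads probability $q$. If this is the $i$-th head and $i\le b$, each flagged client $j$ contributes $q^{-1}\nabla l(\theta_t;\zeta_{j,b+i})$. Otherwise, flagged clients contribute zero.

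Fix a client $j$, and consider the run with the same randomness in which $j$ is never tested. Since samples are forgotten, the models of this run are independent of the test points of $j$. They equal the true models up to and including the round in which $j$ is flagged.

By (3), except with probability $NRe^{-\Lambda/2}\le(Ns)^{-2}$, every test average that the enclave computes is therefore within $\rho'$ of the true local gradient. On this event no normal client is flagged, and every accepted reply is within $2\rho'$ of the true local gradient.

Let $\mathbb E_t$ denote expectation given the test points and everything that happens before the coin of round $t$. If fewer than $b$ heads have occurred, the next reserve points are still unused. The contribution of a flagged client $j$ then has conditional mean $\nabla F_j(\theta_t)$. By Chebyshev's inequality, the probability that $b$ heads ever occur is at most $2/b$. Hence

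$$\mathbb E\big\|\mathbb E_tZ_t-N\nabla F(\theta_t)\big\|\le2f\rho'+\frac{2f}b+\frac{2N}{(Ns)^2}\le Cf\sqrt{\Lambda/s}.$$

The number of flagged clients has second moment at most $f^2+N^2(Ns)^{-2}\le2f^2$. So $\mathbb E\|Z_t\|^2\le2N^2+4f^2/q$. Taking expectations in (4) and using convexity,

$$N\,\mathbb E[F(\bar\theta)-F(\theta^*)]\le\frac1{2T}+\frac Ts+\frac{4Tf^2}b+Cf\sqrt{\frac\Lambda s}\le Cf\sqrt{\frac\Lambda s}.\qquad∎$$
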